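\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts}
\spnewtheorem{mechanism}{Mechanism}{\bfseries}{\rmfamily}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Short Proofs for Facility Location Games with Multi-Location Agents and Satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Proofs for Facility Location Games with Satisfaction}
\institute{}
\maketitle

\begin{abstract}
We revisit the single-facility games of Wang, Fang and Liu. Each agent privately holds several points of $[0,1]$, and her satisfaction is a rescaling of her total distance (sum variant) or her largest distance (max variant) to the facility. We give short, self-contained proofs of all ten of their theorems, for the same mechanisms. For a desirable facility, one chord inequality, applied to each agent separately, gives the three ratios of $2$. Together with $(2c-1)^2\ge0$, it also gives the ratio $\frac54$ for the max variant. For an obnoxious facility, we treat both variants at once. An inequality checked at three points replaces their two lower-bound proofs for randomized strategy-proof mechanisms, and raises these two-agent bounds for the social satisfaction from $1.0625$ and $1.0448$ to $\frac98$. As a by-product, for a desirable facility in the sum variant with no limit on the number of locations per agent, the best deterministic strategy-proof ratios are exactly $\frac43$ for the social satisfaction and $2$ for the minimum satisfaction.

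\keywords{Facility location games \and Satisfaction \and Strategy-proof \and Approximation ratio \and Concavity.}
\end{abstract}

\section{Introduction}

A planner who wants to place a public facility well has to ask the people concerned where they are, and they may lie in order to move it. Without payments, the planner usually has to give up some welfare to obtain honest answers. Facility location games measure this loss by the approximation ratio of a strategy-proof mechanism.

In this paper, we consider the model of Wang, Fang and Liu \cite{wfl}. An agent has several locations, such as a home and a workplace, and she scores a site on a scale from $0$ at her worst site to $1$ at her best. The main result of \cite{wfl} is a collection of upper and lower bounds for this model, stated as ten theorems. We prove all ten. We hardly use the formulas for the scores: what matters is that they are concave when the facility is desirable and convex when it is obnoxious, so that they can be compared with their chords.

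\subsection{Related Work}

Approximate mechanism design without money goes back to Procaccia and Tennenholtz \cite{pt}. We review the three lines of work on which this paper draws.

\subsubsection{Single-Location Agents.}
Median rules with fixed phantom points are due to Moulin \cite{moulin}, and our Lemma~\ref{lem:gsp} is the classical argument for them. Equally spaced phantoms appear in Caragiannis et al.\ \cite{cps} and Freeman et al.\ \cite{fppv}. Aziz et al.\ \cite{allw} determined the welfare ratio of this rule for unnormalized utilities. For an obnoxious facility, Cheng et al.\ \cite{cyz} introduced majority voting between the endpoints. Feigenbaum and Sethuraman \cite{fs} characterized the deterministic strategy-proof mechanisms, and proved a randomized lower bound of $2/\sqrt3$ for unnormalized distances by moving an agent to an endpoint.

\subsubsection{Multi-Location Agents.}
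The two distance functions used here come from \cite{pt}. Obnoxious games with several locations per agent and unnormalized utilities are treated in \cite{fs}.

\subsubsection{Satisfaction.}
Mei et al.\ \cite{mei} introduced satisfaction for single-location agents. They obtained the ratio $\frac54$ for a desirable facility. For an obnoxious one they obtained the optimal deterministic ratio $2$ and the randomized ratio $\frac43$. Wang, Fang and Liu \cite{wfl} extended the model to several locations per agent. We rely on the accounts of \cite{mei} given in \cite{walsh,wfl}, so our comparisons of proofs refer to \cite{wfl}.

\subsection{Our Results}

Section 3 treats a desirable facility and Section 4 an obnoxious one. Tables~\ref{tab:des} and~\ref{tab:obn} show where each theorem of \cite{wfl} is proved. UB marks the exact ratio of a group strategy-proof mechanism, and LB a lower bound for all strategy-proof mechanisms. No outside result is used in any proof.

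\begin{table}
\caption{Desirable facility, deterministic mechanisms. The entries marked $*$ allow arbitrarily many locations per agent.}\label{tab:des}
\centering
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Variant} & \textbf{Objective} & \textbf{In \cite{wfl}} & \textbf{Here}\\
\hline
Sum & Social & UB $2$ (Thm.~1) & UB $2$ (Thm.~\ref{thm:median})\\
Both & Minimum & UB $2$ (Thms.~2, 4) & UB $2$ (Thm.~\ref{thm:half})\\
Max & Social & UB $5/4$ (Thm.~3) & UB $5/4$ (Thm.~\ref{thm:trunc})\\
\hline
Sum & Social & LB $1.086$ (from \cite{mei}) & UB and LB $4/3^{\,*}$ (Thm.~\ref{thm:extra})\\
Sum & Minimum & LB $4/3$ (from \cite{mei}) & LB $2^{\,*}$ (Thm.~\ref{thm:extra})\\
\hline
\end{tabular}
\end{table}

\begin{table}
\caption{Obnoxious facility, social satisfaction, both variants.}\label{tab:obn}
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Mechanisms} & \textbf{In \cite{wfl}} & \textbf{Here}\\
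\hline
Deterministic & UB $2$ (Thms.~5, 8) & UB $2$ (Thm.~\ref{thm:vote})\\
 & LB $2$ (from \cite{mei}) & LB $2$ (Thm.~\ref{thm:detlb})\\
\hline
Randomized & UB $4/3$ (Thms.~6, 9) & UB $4/3$ (Thm.~\ref{thm:vote})\\
 & LB $1.0625$, $1.0448$ (Thms.~7, 10) & LB $9/8$ (Thm.~\ref{thm:randlb})\\
\hline
\end{tabular}
\end{table}

The savings come from three places.
\begin{enumerate}
\item The analysis of the median in \cite{wfl} pairs the agents, separates even and odd $n$, and uses concavity to bound a ratio for each pair. We bound each agent by a chord and add. The same chord settles the minimum satisfaction in both variants.
\item The ratio $\frac54$, for which \cite{wfl} prints no proof, also follows by adding one inequality per agent. We need not find the optimum or a worst profile.
\item The randomized lower bounds of \cite{wfl} take two separate calculations with conditional expectations. We take the expectation of one pointwise inequality, which covers both variants and gives a larger constant.
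\end{enumerate}
The welfare estimates in Theorem~\ref{thm:vote} were already short in \cite{wfl}. We keep them and merge four theorems into one. For a desirable facility in the max variant, \cite{wfl} also quotes two lower bounds from \cite{mei}, which we do not revisit.

\section{Preliminaries}

There are $n$ agents, and agent $i$ has private locations $\mathbf x_i=(x_{i1},\dots,x_{i\omega_i})$ in $I=[0,1]$, listed in nondecreasing order. Her \emph{midpoint} is $c_i=(x_{i1}+x_{i\omega_i})/2$. A \emph{point agent at $c$} has all her locations at $c$.

\subsubsection{Individual Objectives.}
The distance $d_i(y)$ of agent $i$ from a site $y$ is $\sum_j|y-x_{ij}|$ in the \emph{sum variant} and $\max_j|y-x_{ij}|$ in the \emph{max variant}. Put
\[
g_i(y)=\frac{d_i(y)-\min_I d_i}{\max_I d_i-\min_I d_i}.
\]
Her \emph{satisfaction} is $s_i=1-g_i$ for a desirable facility and $s_i=g_i$ for an obnoxious one. If $d_i$ is constant, we set $s_i\equiv1$, as the examples in \cite{wfl} do. Thus $s_i$ takes values in $[0,1]$ and attains $1$. Since $d_i$ is convex, $s_i$ is concave in the desirable game and convex in the obnoxious game.

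In the max variant $d_i(y)=|y-c_i|+(x_{i\omega_i}-x_{i1})/2$. Hence, as observed in \cite{wfl},
\begin{equation}\label{eq:point}
g_i(y)=\frac{|y-c_i|}{\max\{c_i,1-c_i\}}.
\end{equation}
This also holds for a point agent in the sum variant, where $d_i(y)=\omega_i|y-c_i|$.

\subsubsection{Social Objectives.}
The \emph{social satisfaction} is $SS(y)=\sum_i s_i(y)\le n$, and the \emph{minimum satisfaction} is $MS(y)=\min_i s_i(y)\le1$. A mechanism maps the reported locations to a site or, if it is randomized, to a distribution over sites. In the latter case satisfactions are taken in expectation. Its \emph{approximation ratio} is the supremum, over all profiles, of the optimal value of the objective divided by the value it achieves.

A mechanism is \emph{strategy-proof} if no misreport by one agent strictly increases her satisfaction. It is \emph{group strategy-proof} if no joint misreport by a coalition strictly increases the satisfaction of all its members.

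\section{Desirable Facility Location Games}

Define the \emph{peak} $p_i$ of agent $i$ as her left median $x_{i\lceil\omega_i/2\rceil}$ in the sum variant and as $c_i$ in the max variant. It minimizes $d_i$, so $s_i(p_i)=1$. By concavity, $s_i$ is nondecreasing on $[0,p_i]$ and nonincreasing on $[p_i,1]$. The next two lemmas hold in both variants.

\begin{lemma}[Chord inequality]\label{lem:chord}
If $y\le p_i$, then $s_i(y)\ge y$. If $y\ge p_i$, then $s_i(y)\ge1-y$. For $y<p_i$ we even have $s_i(y)\ge y/p_i$.
\end{lemma}

\begin{proof}
For $y<p_i$, concavity gives $s_i(y)\ge\frac{y}{p_i}s_i(p_i)+(1-\frac y{p_i})s_i(0)\ge\frac y{p_i}\ge y$. The case $y>p_i$ is the mirror image, and $y=p_i$ is trivial. \qed
\end{proof}

\begin{lemma}\label{lem:gsp}
Fix $k$ and a finite, possibly empty, list of constants in $I$. The mechanism that outputs the $k$-th smallest of the reported peaks and these constants is group strategy-proof.
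\end{lemma}

\begin{proof}
Suppose a coalition moves the output from $y$ to $y'>y$. The number of entries that are at most $y$ has then dropped, so some member has true peak $p_i\le y$. For her, $s_i(y')\le s_i(y)$. The case $y'<y$ is symmetric. \qed
\end{proof}

Let $m$ be the $\lceil n/2\rceil$-th smallest peak. Our welfare estimates use only that
\begin{equation}\label{eq:halves}
|\{i:p_i\le m\}|\ge \frac n2\qquad\text{and}\qquad|\{i:p_i\ge m\}|\ge \frac n2.
\end{equation}
Mechanisms 1--3 below are those of \cite{wfl}.

\subsection{Sum-Variant Satisfaction}

\begin{mechanism}\label{me:median}
Output $m$.
\end{mechanism}

\begin{theorem}\label{thm:median}
For a desirable facility in the sum variant, Mechanism~\ref{me:median} is group strategy-proof, and its ratio for the social satisfaction is exactly $2$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:gsp} gives group strategy-proofness. By Lemma~\ref{lem:chord},
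\[
s_i(m)\ge m\cdot\mathbf 1[p_i\ge m]+(1-m)\cdot\mathbf 1[p_i\le m],
\]
where both sides equal $1$ if $p_i=m$. Summing and using \eqref{eq:halves}, we get $SS(m)\ge m\frac n2+(1-m)\frac n2=\frac n2$. So the ratio is at most $2$. The profile $\mathbf x_1=(0,\frac12)$, $\mathbf x_2=(\frac12,1)$ of \cite{wfl} attains it, since $m=0$, $SS(0)=1$ and $SS(\frac12)=2$. \qed
\end{proof}

\begin{mechanism}\label{me:half}
Output $\frac12$.
\end{mechanism}

\begin{theorem}\label{thm:half}
For a desirable facility in either variant, Mechanism~\ref{me:half} is group strategy-proof, and its ratio for the minimum satisfaction is exactly $2$.
\end{theorem}

\begin{proof}
The mechanism ignores the reports, and $s_i(\frac12)\ge\frac12$ by Lemma~\ref{lem:chord}. If all locations are at $0$, then $MS(\frac12)=\frac12$ and $MS(0)=1$. \qed
\end{proof}

\subsection{Max-Variant Satisfaction}

Theorem~\ref{thm:half} already covers the minimum satisfaction. For the social satisfaction we use one more fact: by \eqref{eq:point}, $s_i$ falls away from its peak $c_i$ at rate at least $1$.

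\begin{mechanism}\label{me:trunc}
Output the point of $[\frac15,\frac45]$ nearest to $m$.
\end{mechanism}

\begin{theorem}\label{thm:trunc}
For a desirable facility in the max variant, Mechanism~\ref{me:trunc} is group strategy-proof, and its ratio for the social satisfaction is exactly $\frac54$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:gsp} applies with $n$ copies each of $\frac15$ and $\frac45$, and $k=n+\lceil n/2\rceil$.

Let $y$ be the output and $z$ any other site. Put $D_i=5s_i(y)-4s_i(z)$. We must show that $\sum_iD_i\ge0$. Since \eqref{eq:halves} is preserved by reflecting $I$, we may assume $z>y$. If $y=\frac45$, then every $D_i\ge0$, because $s_i(y)\ge s_i(z)$ when $c_i\le y$, and $s_i(y)\ge\frac45$ otherwise by Lemma~\ref{lem:chord}.

So let $y<\frac45$, and put $\lambda=(1-y)+4(z-y)>0$. If $c_i\le y$, then Lemma~\ref{lem:chord} and the bound on the rate give
\[
D_i=s_i(y)+4\bigl(s_i(y)-s_i(z)\bigr)\ge\lambda.
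\]
If $c_i>y$, they give $s_i(y)\ge y/c_i$ and $s_i(z)\le1-|z-c_i|\le 1-c_i+z$. As $5y\ge1$,
\[
D_i+\lambda\ge5y\Bigl(\frac1{c_i}-1\Bigr)+4c_i-3\ge\frac1{c_i}+4c_i-4=\frac{(2c_i-1)^2}{c_i}\ge0.
\]
Since $y<\frac45$ implies $m\le y$, at least half of the agents have $D_i\ge\lambda$. The others have $D_i\ge-\lambda$, so $\sum_iD_i\ge0$.

The ratio $\frac54$ is attained when all locations are at $0$. \qed
\end{proof}

\subsection{Discussions}

We have now proved Theorems 1--4 of \cite{wfl}. Drawing the chords to the optimal site shows that a different median rule, the uniform phantom rule \cite{allw,cps,fppv}, does better than Mechanism~\ref{me:median}.

\begin{mechanism}\label{me:uniform}
Output the median of the $2n-1$ numbers $p_1,\dots,p_n,\frac1n,\dots,\frac{n-1}n$.
\end{mechanism}

\begin{theorem}\label{thm:extra}
For a desirable facility in the sum variant, Mechanism~\ref{me:uniform} is group strategy-proof and has ratio at most $\frac43$ for the social satisfaction. If the number of locations per agent is unrestricted, then already for two agents no deterministic strategy-proof mechanism has ratio below $\frac43$ for the social satisfaction, or below $2$ for the minimum satisfaction.
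\end{theorem}

Nothing else depends on this theorem, and we prove it in the appendix.

\section{Obnoxious Facility Location Games}

Now each $s_i$ is convex, and so is $SS$. Hence every agent has satisfaction $1$ at some endpoint of $I$, and $\OPT=\max_I SS$ is attained at an endpoint.

\subsection{Mechanisms for Both Variants}

Let the \emph{default} endpoint be $e=0$ in the sum variant and $e=1$ in the max variant. Each agent \emph{votes} for the endpoint where her satisfaction is $1$, and for $e$ if both qualify.

\begin{mechanism}\label{me:maj}
Output the endpoint with more votes, and $e$ in case of a tie.
\end{mechanism}

\begin{mechanism}\label{me:lot}
Output each endpoint with probability equal to its share of the votes.
\end{mechanism}

These are Mechanisms 4 and 5 of \cite{wfl} in the sum variant, and its Mechanisms 6 and 7 in the max variant.

\begin{theorem}\label{thm:vote}
For an obnoxious facility in either variant, Mechanisms~\ref{me:maj} and~\ref{me:lot} are group strategy-proof. Their ratios for the social satisfaction are exactly $2$ and $\frac43$, respectively.
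\end{theorem}

\begin{proof}
In both mechanisms the probability of an endpoint is a nondecreasing function of its number of votes. A coalition that raises this probability therefore contains an agent whose true vote is for the other endpoint, and she does not gain.

Fix an optimal endpoint, and let $t$ be the share of votes for the other one. The other endpoint has social satisfaction at least $tn\ge t\cdot\OPT$. Mechanism~\ref{me:maj} chooses it only if $t\ge\frac12$. Mechanism~\ref{me:lot} chooses it with probability $t$, and so loses at most $t(1-t)\OPT\le\frac14\OPT$.

Two point agents at $\frac12$ and $e$ cast opposite votes, with $SS(e)=1$ and $SS(1-e)=2$. The mechanisms achieve $1$ and $\frac32$, so both bounds are attained. \qed
\end{proof}

\subsection{Lower Bounds for Both Variants}

We use only two point agents. By \eqref{eq:point}, the bounds then hold in both variants and for all $\omega_1,\omega_2$, and each agent simply maximizes her expected distance from the facility. Write $f(a,b)$ for the outcome when the agents report $a$ and $b$. The mirror image $1-f(1-b,1-a)$ of a strategy-proof $f$ is strategy-proof and has the same ratio on these profiles.

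\begin{theorem}\label{thm:randlb}
For an obnoxious facility in either variant, already with two agents, no randomized strategy-proof mechanism has ratio below $\frac98$ for the social satisfaction.
\end{theorem}

\begin{proof}
Let $X\sim f(\frac13,\frac23)$ and $Y\sim f(0,\frac23)$. Since $|X-\frac13|+|X-\frac23|\le1$, we may assume by symmetry that $\mathbb E|X-\frac13|\le\frac12$. The agent at $\frac13$ cannot gain by reporting $0$, so $\mathbb E|Y-\frac13|\le\frac12$ as well. On the profile $(0,\frac23)$,
\[
SS(y)=y+\tfrac32\bigl|y-\tfrac23\bigr|\le\tfrac56+\bigl|y-\tfrac13\bigr|\qquad\text{for all }y\in I.
\]
Indeed, the left side is convex and the right side is affine on $[0,\frac13]$ and on $[\frac13,1]$. It thus suffices to check $y=0,\frac13,1$, where the inequality reads $1\le\frac76$, $\frac56\le\frac56$ and $\frac32\le\frac32$. Therefore $\mathbb E\,SS(Y)\le\frac43$, while $SS(1)=\frac32=\frac98\cdot\frac43$. \qed
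\end{proof}

Since $\frac98>\frac{17}{16}>\frac{4\sqrt2}{4+\sqrt2}$, this implies Theorems 7 and 10 of \cite{wfl}. The two profiles belong to the family used for the latter theorem, and the same kind of deviation appears in \cite{fs}. The gain comes from the pointwise inequality.

To conclude that majority voting is optimal, \cite{wfl} quotes the following bound of Mei et al.\ \cite{mei}. We prove it so that this conclusion is also self-contained. The first step is a special case of the reflection theorem of \cite{fs}.

\begin{theorem}\label{thm:detlb}
For an obnoxious facility in either variant, already with two agents, no deterministic strategy-proof mechanism has ratio below $2$ for the social satisfaction.
\end{theorem}

\begin{proof}
By symmetry let $y=f(0,1)\ge\frac12$. Take $0\le a<\frac y2$ and put $w=f(a,1)$. Strategy-proofness at $0$ gives $w\le y$. At $a$ it gives $|w-a|\ge y-a>a$, which forces $w\ge y$. So $f(a,1)=y$. The mirrored argument for agent 2 gives $f(a,b)=y$ for $\frac{1+y}2<b\le1$. If $y=1$, we keep $b=1$.

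As $a\to\frac y2$ and $b\to\frac{1+y}2$, the profile $(a,b)$ has $SS(y)\to\alpha+\beta$ and $SS(0)\to\alpha+1$, where $\alpha=\frac y{2-y}>0$ and $\beta=\frac{1-y}{1+y}$. The claim follows from
\[
(\alpha+1)-2(\alpha+\beta)=\frac{2(1-y)(2y-1)}{(2-y)(1+y)}\ge0,
\]
which holds because $\frac12\le y\le1$. \qed
\end{proof}

\section{Conclusions and Future Work}

We proved the ten theorems of \cite{wfl} from concavity, convexity and the formula \eqref{eq:point}. The same approach improved both randomized lower bounds. It also closed the two deterministic gaps for a desirable facility in the sum variant, when agents may hold arbitrarily many locations.

For an obnoxious facility, the best randomized ratio for the social satisfaction lies between $\frac98$ and $\frac43$, and we do not know whether it is the same in the two variants. For a desirable facility, our results do not determine the best ratios in the max variant, or in the sum variant with a bounded number of locations per agent.

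\appendix
\section{Appendix}

\noindent\textbf{Proof of Theorem~\ref{thm:extra}.}
Lemma~\ref{lem:gsp} gives group strategy-proofness. Let $y$ be the output and $z$ any other site. The constants $\frac jn$ are symmetric about $\frac12$, so we may assume $z>y$. At least $n$ of the $2n-1$ numbers are at most $y$, and at most $ny$ of these are constants. Hence at least $(1-y)n$ agents have $p_i\le y$.

Put $r=y/z\in[y,1)$. Concavity on $[0,z]$ gives $s_i(y)\ge r\,s_i(z)$ for every agent. If $p_i\le y$, concavity on $[p_i,z]$ and $\frac{y-p_i}{z-p_i}\le r$ give the stronger bound
\[
s_i(y)\ge1-\frac{y-p_i}{z-p_i}\bigl(1-s_i(z)\bigr)\ge r\,s_i(z)+(1-r).
\]
Summing, and using $n\ge SS(z)$ and $(1-r)y\le(1-y)y\le\frac14$, we obtain
\[
SS(y)\ge r\,SS(z)+(1-r)(1-y)n\ge\bigl(1-(1-r)y\bigr)SS(z)\ge\tfrac34SS(z).
\]

For the lower bounds, fix a deterministic strategy-proof mechanism, let $k\ge2$, and put $\varepsilon=1/\sqrt k$. Take point agents at $0$ and $1$, each with $2k+1$ locations. By symmetry assume that the output is $y\ge\frac12$.

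Now move $k$ of the second agent's locations to $\varepsilon$. Her distance function then has slope $-(2k+1)$ on $[0,\varepsilon]$ and slope $-1$ on $[\varepsilon,1]$. Her satisfaction is strictly increasing both before and after the move, so strategy-proofness, applied in both directions, keeps the output at $y$. On the new profile $s_1(y)=1-y\le\frac12$, so $SS(y)\le\frac32$ and $MS(y)\le\frac12$. On the other hand,
\[
s_1(\varepsilon)=1-\varepsilon\qquad\text{and}\qquad s_2(\varepsilon)=\frac{(2k+1)\varepsilon}{(2k+1)\varepsilon+1-\varepsilon}
\]
both tend to $1$ as $k\to\infty$. The two ratios are therefore at least $\frac43$ and $2$. \qed

\end{document}
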